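# Optimal Batched Scheduling of Stochastic Processing Networks with Arbitrary Rewards Using Labeled Atomic Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atomic action decomposition controls a stochastic processing network by replacing one joint assignment of $K$ servers with $K$ single-server decisions. Dai, Wu and Zhang proved that this loses no long-run average reward when rewards decompose over servers and the decision process is an aperiodic unichain. They left non-additive rewards open. We remove both assumptions by letting the policy carry a label from one atomic step to the next. In a network with $J$ service types, a step-dependent atomic policy can reproduce any deterministic stationary joint policy with a number of labels that depends only on $J$. It is therefore optimal for every reward function, with a policy dimension independent of $K$. Without labels this statement is false. For step-independent policies we determine the order of the number of labels required. It is $K^{(J-1)/(2J-1)}$ in general, and $K^{1-1/J}$ if the first pass ends the decision.

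## 1 Introduction

Stochastic processing networks (SPNs) [1] model service systems in which servers are repeatedly assigned to waiting work. Under batched control, an action assigns many servers at once, and a large system has too many actions for standard reinforcement learning. Atomic policies avoid this difficulty by making one assignment at a time and updating the state after each.

Dai, Wu and Zhang [2] justified this approach for two classes of policies. A *step-dependent* policy observes the current state and the index of the atomic step. A *step-independent* policy observes only the state. Their Theorems 1 and 2 show that both classes attain the optimal long-run average reward, under two assumptions. The reward must be a sum of per-server terms plus a function of the post-decision state, and the decision process must be an aperiodic unichain. They ask what happens for approximately decomposable rewards, and how to adapt the framework to non-additive ones.

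The obstacle is that atomic steps erase information. Two different pre-decision states can lead to the same intermediate state. For a decomposable reward, the best continuation is then the same for both. For a general reward it need not be. Storing the pre-decision state repairs this, but takes order $K^{J-1}$ memory states with $K$ servers and $J$ service types.

We show that much less memory is needed. We give the policy a *label*, which it may rewrite at each atomic step and which is reset at each decision time. For fixed $J\ge2$, the number of labels needed for optimality under every reward function is as follows.

| Atomic policy class | Labels needed in the worst case |
|---|---|
| Step-dependent | $\Theta(1)$ |
| Step-independent | $\Theta(K^{(J-1)/(2J-1)})$ |
| Step-independent, first pass ends the decision | $\Theta(K^{1-1/J})$ |

The first row is our main result. It extends optimality with constant policy dimension to all rewards and all chain structures. The other rows show that the step index, which is redundant for decomposable rewards, becomes valuable for general ones.

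The proofs treat a sequence of assignments as a decreasing path in the lattice of idle-server counts. We order the assignments so that few paths with different continuations meet. A step-dependent policy has one further resource: it can deduce how often it has passed. Each server that it will leave idle gives it one spare pass, so it can store a number by waiting.

### 1.1 Literature review

Atomic policies have been applied to ride-hailing [3] and inpatient overflow [4]. The optimality theorems closest to ours are those of [2], and we know of no earlier extension of them to arbitrary rewards. Sequential decisions preserve optimality in general when the policy retains the original state and its earlier choices. This is the approach of multiagent rollout [5], auto-regressive policies [6] and action sequentialization [7]. The memory used there grows with the joint action. Chen et al. [8] instead decode a schedule from a score vector, and bound the loss by a Taylor remainder.

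Our construction is related to computation without memory [9, 10], which evaluates a map on tuples by overwriting one coordinate at a time. That theory is closely tied to rearrangeable networks [11]. An update there may jump to any value. Our coordinates move one unit at a time, only downward, and may not pass their final values, so those results do not apply directly. We borrow the idea of random intermediate destinations from Valiant and Brebner [12]. Lemma 4 is an elementary partition argument in the spirit of [13, 14].

Section 2 gives the model. Section 3 defines labeled policies and proves the main theorems. Section 4 treats approximately decomposable rewards, Section 5 discusses applications, and Section 6 concludes. The appendix proves the routing lemma.

## 2 Control of stochastic processing networks

We use the model of [2], with $K$ servers and $J\ge2$ service types. Write $|x|$ for the sum of the coordinates of a vector $x$. A state is a triple $(\xi,v,w)$:

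- $v_i$ counts the idle servers whose last service had type $i$.
- $w_j$ counts the type $j$ services started in the current time step.
- The *context* $\xi$ lists the item counts $z$ and the older open services, by type and age.

The context determines $|v|+|w|\le K$. A *decision state* is a state with $w=0$.

A *schedule* is a nonnegative integer $J\times J$ matrix $a$. The entry $a_{ij}$ counts idle servers of type $i$ that start a type $j$ service. A schedule is feasible if it uses only compatible pairs $(i,j)$, its row sums are at most $v$, and enough items of each class are waiting. Executing $a$ subtracts its row sums from $v$, adds its column sums to $w$, and leaves $\xi$ unchanged. We write $s\oplus a$ for the resulting state. Arrivals and service completions then produce the next decision state according to a kernel $P^{\rm sys}(\cdot\mid s\oplus a)$.

### 2.1 Markov decision process

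As in [2], the state space is finite. The reward $r(s,a)$ is an arbitrary function. We call it *decomposable* if

$$r(s,a)=\sum_{i,j}a_{ij}r_{ij}+r_H(s\oplus a).\tag{1}$$

The rewards in [2] have this form with $r_{ij}=r_j$. For a policy $\pi$ and an initial decision state $s$, let

$$R(\pi,s)=\limsup_{T\to\infty}\frac1T\,\mathbb E_{\pi,s}\sum_{t=1}^T r(s^t,a^t),\qquad R^*(s)=\sup_\pi R(\pi,s).$$

The supremum is over all randomized history-dependent policies. In every finite Markov decision process, one deterministic stationary policy attains $R^*(s)$ for all $s$ [15, Chapter 9].

We make no assumption on the chain structure. This matters because the policy that never assigns a server freezes the types of the idle servers. The unichain assumption therefore fails whenever two states have all servers idle and different vectors $v$.

## 3 Atomic action decomposition with labels

An *atomic action* is either a single assignment $(i,j)$ or a *pass*, which leaves the state unchanged. A sequence of atomic actions is feasible step by step exactly when its sum is a feasible schedule. In particular, the assignments of a feasible schedule can be executed in any order.

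Each time step consists of $K$ atomic steps. A policy with $M$ labels holds a label in $\{1,\dots,M\}$, equal to $1$ at the start of the time step. At each atomic step it chooses, possibly at random, a feasible atomic action and the next label. We consider three classes.

- A **step-dependent** policy bases this choice on the current state, the label and the step index $k$.
- A **step-independent** policy uses only the current state and the label.
- A **passing-last** policy is step-independent, and its first pass ends the decision: all later atomic actions in that time step are passes.

For $M=1$, the first two classes are those of [2], and the third is the reduced model used in the proof of their Theorem 2.

An atomic policy *implements* a deterministic stationary policy $\pi$ if, from every decision state $s$, its atomic actions sum to $\pi(s)$. The two policies then induce the same law of states and schedules. Implementation thus preserves average, discounted and Blackwell optimality.

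**Theorem 1.** *For each $J$ there is a constant $C_J$ with the following property. In every network with $J$ service types and any number of servers, every deterministic stationary policy is implemented by a deterministic step-dependent atomic policy with $C_J$ labels. Hence, for every reward function, some such policy $\hat\pi$ satisfies*

$$R(\hat\pi,s)=R^*(s)\quad\text{for all } s.$$

*With a single label, this equality can fail for every step-dependent policy.*

The policy in Theorem 1 has at most $(J^2+1)C_J$ possible outputs, whatever the number of servers.

**Theorem 2.** *For each $J$ there are constants $c_J,C_J>0$ such that the following hold.*

*(a) Every deterministic stationary policy is implemented by a deterministic step-independent policy with at most $C_JK^{(J-1)/(2J-1)}$ labels. It is also implemented by a deterministic passing-last policy with at most $C_JK^{1-1/J}$ labels. Both classes therefore attain $R^*$ for every reward function.*

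*(b) For all large $K$ there are two networks with $K$ servers, $J$ service types and rewards in $\{0,1\}$, each having an initial state with $R^*=1$. In the first, every step-independent policy with at most $c_JK^{(J-1)/(2J-1)}$ labels has $R<1$. In the second, every passing-last policy with at most $c_JK^{1-1/J}$ labels has $R\le3/4$. Both bounds allow randomization.*

Below, $O(\cdot)$ hides constants that depend only on $J$.

### 3.1 Proof of Theorem 1

The proof uses three lemmas. Lemma 1 reduces the construction of a policy to a counting problem. Lemma 2 reduces each schedule to one entry per row. Lemma 3 routes the assignments that remain.

Fix a deterministic stationary policy $\pi$. A *word* for a decision state $s$ is a sequence of $K$ atomic actions with sum $\pi(s)$. Its *remainder* at any position is the sum of the actions still to come.

For step-independent policies, we also cut each word into a *head* and a *tail*. The tail repeats one specified atomic action $f$, possibly zero times. The *plan* at a position in the head, including its end, consists of $f$ and the multiset of head actions still to come, passes included.

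**Lemma 1.** *Fix one word for every decision state.*

*(a) Suppose that, for every state $u$ and index $k$, the words that are at $u$ before step $k$ have at most $M$ distinct remainders there. Then a deterministic step-dependent policy with $M$ labels implements $\pi$.*

*(b) Suppose that at most $M$ distinct plans occur at each state. Then a deterministic step-independent policy with $M+J^2+1$ labels implements $\pi$. If the heads contain no passes and the tails consist of passes, this policy can be taken to be passing-last.*

*Proof.* (a) Number the remainders that occur at each pair $(u,k)$. Given $u$, $k$ and a label, select a word that has the corresponding remainder there. Play its next action, and output the number of its next remainder. On all other inputs, pass.

At $(s,1)$ the only remainder is $\pi(s)$, and it has number $1$. By induction, the label in a run from $s$ always denotes $\pi(s)$ minus the actions already played. After step $K$ every remainder is zero.

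(b) Number the plans at each state. A decision state is visited only by its own word, so we can give the initial plan number $1$. While the multiset is nonempty, proceed as in (a). Once it is empty, play $f$ and move to an extra label reserved for $f$. Under that label the policy keeps playing $f$, or passes if $f$ is infeasible. A run from $s$ executes the head of its word in some order and then executes its tail. ∎

Words with different contexts never meet, so fix a context. A decision state is then given by its idle vector $x$, which we call a *source*. All sources have the same coordinate sum. For a source $x$ with schedule $a$, let $b$ be the vector of row sums and let $y=x-b$ be the *target*. Let $\sigma(i)$ be the column of a largest entry in row $i$.

A *line* always means an axis-parallel line in $\mathbb Z^J$. A family of points is *$D$-sparse* if each line contains at most $D$ of them, counted with multiplicity.

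**Lemma 2.** *For each source one can choose an initial sequence of assignments, called its opening, that leads to an idle vector $x'$ and has the following properties. Put $\beta=\|x'-y\|_\infty$.*

*(i) After the opening, row $i$ of the remainder consists of $x'_i-y_i$ copies of $(i,\sigma(i))$.*

*(ii) The points $x'$ are $O(1)$-sparse. Each idle vector is visited by the openings of $O(1)$ sources, endpoints included.*

*(iii) The opening has at least $\beta$ assignments. If $\beta\ge1$, then $|b|\le8J^2\beta$.*

*Proof.* Let $\alpha_i=a_{i\sigma(i)}\ge b_i/J$, and put

$$T_i=y_i+\{\lfloor\alpha_i/4\rfloor,\dots,\lfloor\alpha_i/2\rfloor\}\subseteq[x_i-b_i,\,x_i].$$

This set has at least $(\alpha_i+1)/4\ge(b_i+1)/(4J)$ elements. We treat the rows in turn. In row $i$ we choose $x_i'\in T_i$ and execute everything in that row except $x'_i-y_i$ copies of $(i,\sigma(i))$. This gives (i).

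Suppose the points reached before row $i$ are $D$-sparse. For the first row this holds with $D=1$, since the sources are distinct and have equal coordinate sums. For $l\ne i$, call two sources *$l$-neighbors* if these points agree outside coordinates $i$ and $l$.

Choose the values $x_i'$ in order of nondecreasing $b_i$. Consider an earlier $l$-neighbor whose chosen value lies in the set $T_i$ of the present source. Its original $i$th coordinate lies in $[x_i-b_i,x_i+b_i]$. For each value of that coordinate, sparsity allows at most $D$ such neighbors. So there are at most $(J-1)D(2b_i+1)$ pairs consisting of an index $l$ and such a neighbor. Some element of $T_i$ is used by at most $8J(J-1)D$ of these pairs, and we choose that element.

Now consider a line in direction $l\ne i$, and the last source placed on it. All other sources on the line are its earlier $l$-neighbors with the same chosen value. The line therefore contains at most $8J^2D$ new points. The counts on lines in direction $i$ do not change. Thus the new points are $8J^2D$-sparse. While row $i$ is treated, each source stays on one line in direction $i$, so at most $D$ sources visit any given point. Induction on $i$ proves (ii).

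At most $\sum_i\alpha_i/2\le|b|/2$ assignments remain after the opening. Hence the opening has at least $|b|/2\ge\beta$ assignments. If $\beta\ge1$, then $2\beta\ge\beta+1>\max_i\alpha_i/4\ge|b|/(4J^2)$. ∎

After the opening, lowering coordinate $i$ of the idle vector means playing $(i,\sigma(i))$. The remainder at idle vector $v$ is determined by $\sigma$ and $y$. There are only $J^J$ choices of $\sigma$, so it suffices to count targets.

A *request* is a pair $(x,y)$ in $\mathbb Z^J$ with $y\le x$. A *route* for it is a lattice path from $x$ to $y$ made of $2J$ segments, possibly of length zero. Each segment lowers one coordinate in unit steps. The endpoints of the segments are the *corners* of the route.

**Lemma 3.** *Let $\Lambda\ge1$ be a power of two. Consider finitely many requests with $D$-sparse starting points and $\Lambda\le\|x-y\|_\infty<4\Lambda$. There are routes such that the following hold at every point $v$, with $C$ depending only on $J$ and $D$.*

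*(i) The routes with a corner at $v$ have at most $C$ distinct targets.*

*(ii) The routes that visit $v$ have at most $C\Lambda^{1-1/J}$ distinct targets.*

*(iii) If $\Lambda$ divides $|y|$ for every request, the bound in (ii) improves to $C(\log2\Lambda)^J$.*

The proof is in Appendix A. Part (i) is the one needed for Theorem 1.

*Proof of Theorem 1.* **The words.** Put $h=3J+1$. Every word begins with its opening and is padded with passes at the end. If $\beta=0$ or $|y|<h$, execute the remaining assignments in any order.

For any other source, let $\rho$ be the power of two with $h\rho\le|y|<2h\rho$. Define an intermediate target $y'$ as follows.

- If $x_i'-y_i<\rho$, put $y_i'=y_i$.
- Otherwise, choose $y_i'\equiv y_i\pmod\rho$ with $\rho\le x_i'-y_i'<2\rho$.

Then $y\le y'\le x'$. Let $\Lambda$ be the largest power of two not exceeding $\min(\beta,\rho)$. We have $\Lambda\le\|x'-y'\|_\infty<2\Lambda$. Apply Lemma 3 to the requests $(x',y')$, separately for each pair $(\rho,\Lambda)$. Extend each route by $J$ *final segments*, the $i$th of which lowers coordinate $i$ from $y_i'$ to $y_i$.

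Let $d$ denote the number of passes made so far. After the opening, the word passes $\rho$ times. It then follows the $3J$ segments under this rule:

> Before each segment, pass until $d$ is congruent modulo $\rho$ to the value at which the moving coordinate will stop.

This uses at most $\rho+3J(\rho-1)\le h\rho\le|y|\le K-|b|$ passes, so the word fits into $K$ steps.

**The count.** Fix a state $(\xi,v,w)$ and an index $k$. They determine $d=k-1-|w|$. Three kinds of words contribute only $O(1)$ remainders:

- words in their opening or in the first $\rho$ passes, by Lemma 2(ii);
- words that have made all their assignments, whose remainder is zero;
- words past their opening with $|y|<h$, which have $O(1)$ possible targets.

For every other word, $\rho\le d\le h\rho$, which leaves $O(1)$ possible values of $\rho$. Lemma 2(iii) gives $\beta\le|w|\le8J^2\beta$, which then leaves $O(1)$ possible values of $\Lambda$. Fix both. Since $0\le y_i<2h\rho$ and $y\equiv y'\pmod\rho$, it suffices to show that there are $O(1)$ possibilities for $y'$ or for $y\bmod\rho$. There are four cases.

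1. *The word is waiting before a segment of its route.* Then $v$ is a corner, and Lemma 3(i) leaves $O(1)$ values of $y'$.
2. *It is moving along a segment of its route, in direction $i$.* The corner $c$ at the end of the segment agrees with $v$ outside coordinate $i$. Also $c_i\equiv d\pmod\rho$ and $0\le v_i-c_i<2\rho$. This leaves at most $2J$ possible corners, and Lemma 3(i) applies to each.
3. *It is waiting before a final segment.* Then $y\equiv v\pmod\rho$.
4. *It is moving along the final segment in direction $i$.* Then $y_i\equiv d$ and $y_l\equiv v_l$ for $l\ne i$, modulo $\rho$.

So $O(1)$ remainders occur at each state and index, and Lemma 1(a) gives the implementation. Taking $\pi$ to be optimal gives $R(\hat\pi,s)=R^*(s)$.

**One label is not enough.** Take $K=2$ and $J=3$. All pairs are compatible, services last one time step, and no items are needed. A decision state is a multiset of two types. Give reward $1$ to one schedule at each state of the cycle

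$$\{2,2\}\to\{1,1\}\to\{3,3\}\to\{1,2\}\to\{1,3\}\to\{2,2\},$$

and reward $0$ to everything else. The rewarded schedule assigns both servers and leads to the next state of the cycle. At $\{1,2\}$ it is $(1,1)+(2,3)$. Clearly $R^*=1$ on the cycle.

Suppose a policy with one label is rewarded almost surely at $\{2,2\}$ and at $\{1,1\}$. At $k=2$ it must play $(2,1)$ when $(v,w)=(e_2,e_1)$, and $(1,3)$ when $(v,w)=(e_1,e_3)$. Either ordering of the rewarded schedule at $\{1,2\}$ reaches one of these two states and needs a different action there.

Every policy with one label therefore fails with positive probability at some state of the cycle. Five consecutive rewards require success at all five states, so $R<1$. ∎

### 3.2 Proof of Theorem 2

*Proof of part (a).* Keep the notation of Lemma 2.

**Passing-last policies.** Group the sources with $\beta\ge1$ by the power of two $\Lambda$ for which $\Lambda\le\beta<2\Lambda$. Apply Lemma 3 to the requests $(x',y)$ in each group. The head of a word is its opening, followed by its route if $\beta\ge1$. The tail consists of passes. By Lemmas 2(ii) and 3(ii), the number of plans at any state is

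$$O(1)+\sum_{\Lambda\le K}O(\Lambda^{1-1/J})=O(K^{1-1/J}),$$

where the sum is over powers of two. Now apply Lemma 1(b).

**Step-independent policies.** Put $\Gamma=K^{J/(2J-1)}$. For sources with $\beta\le\Gamma$, use the words just constructed. They contribute $O(\Gamma^{1-1/J})$ plans at any state.

For a source with $\beta>\Gamma$, we make all passes early, so that the end of the time step stops the last run of assignments. Choose a power of two $\Lambda$ with $2\Lambda\le\beta<4\Lambda$, and a coordinate $i$ with $x_i'-y_i=\beta$. Put $y'=y+te_i$, where $0\le t<\Lambda$ is chosen so that $\Lambda$ divides $|y'|$. Then $y'\le x'$ and $\Lambda\le\|x'-y'\|_\infty<4\Lambda$. Apply Lemma 3 to the requests $(x',y')$, separately for each $\Lambda$.

The opening has more than $\Gamma$ assignments. Insert all $K-|b|$ passes into it, with at most $\lceil K/\Gamma\rceil$ before each assignment. The head is this padded opening followed by the route to $y'$. The tail is $t$ copies of $(i,\sigma(i))$. The word has length exactly $K$.

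By Lemma 2(ii), the padded openings contribute $O(K/\Gamma)$ plans at any state. After the opening, the plan at a given state is determined by $\sigma$, $i$ and $y'$. By Lemma 3(iii), summed over $\Lambda$, there are $O((\log2K)^{J+1})$ such plans. Finally,

$$\Gamma^{1-1/J}=K/\Gamma=K^{(J-1)/(2J-1)},$$

so Lemma 1(b) gives the claim. ∎

*Proof of part (b).* We build a network in which many sources must pass through few intermediate states on their way to distinct targets.

**The network.** Let $n\ge1$ satisfy $4Jn\le K$. All pairs of types are compatible, and every service lasts one time step. Type $1$ needs no item. Each type $j\ge2$ processes an item of its own class $j$, which then leaves.

Arrivals are independent across classes and times, and uniform on $\{n,\dots,2n-1\}$. They are admitted until the total number of items reaches $4Jn$. A decision state is a pair $(z,x)$ with $|x|=K$.

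Define

$$Z=\{2n,\dots,4n-2\}^{J-1},\qquad q=\lceil|Z|^{1/J}\rceil\le2n-1,$$

$$Q=(K-4Jn)e_1+\{0,\dots,q-1\}^J.$$

For $\zeta\in Z$ put $x(\zeta)=(K-|\zeta|,\zeta)$. Fix an injection $\zeta\mapsto y(\zeta)$ from $Z$ into $Q$. Then $y(\zeta)\le x(\zeta)$ and $x(\zeta)\notin Q$. The reward is $1$ for the following two kinds of *success*, and $0$ otherwise.

- At a *loading state*, where $z\in Z$, success means starting $z_j$ services of each type $j\ge2$ and $K-|z|$ services of type $1$.
- At a *test state* $(z,x(\zeta))$, where $z\in\{n,\dots,2n-1\}^{J-1}$, success means assigning the servers $x(\zeta)-y(\zeta)$ to type $1$ and assigning no others.

A loading success with $z=\zeta$ leads to a test state with idle vector $x(\zeta)$ and a fresh arrival vector. A test success leads to a loading state. Hence $R^*=1$ at all these states.

Consider a policy with $M$ labels, and call a pair (state, label) a *node*. Let $p(z,\zeta)$ be its success probability at the test state $(z,x(\zeta))$.

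A successful test starts outside $Q$, so it first enters $Q$ through one of the $J$ upper faces. Along the way, $w=(K-|v|)e_1$. For fixed $z$, the node reached on entry therefore lies in a set of at most $B=MJq^{J-1}$ *entry nodes*. Put

$$\eta=B/n^{J-1}=O\big(Mn^{-(1-1/J)}\big).\tag{2}$$

**Passing-last policies.** Take $n=\lfloor K/(4J)\rfloor$. From a given node, the law of the final idle vector does not depend on the earlier atomic steps. The targets $y(\zeta)$ are distinct, so

$$\sum_\zeta p(z,\zeta)\le\sum_{\text{entry nodes }o}\ \sum_\zeta\Pr\big(\text{stop at }y(\zeta)\mid o\big)\le B.$$

If $z^t\in Z$, the buffers are not full, so no arrival was rejected in the preceding time step. Hence $\Pr(z^t=\zeta)\le n^{-(J-1)}$ for all $t\ge2$ and $\zeta\in Z$. It follows that a loading success at time $t$, followed by a success at time $t+1$, has probability at most $\eta$.

Three consecutive successes contain such a pair, starting at the first or second of the three times. Their probability is at most $2\eta$, and so $R\le(2+2\eta)/3$. By (2), $M\le c_JK^{1-1/J}$ gives $\eta\le1/8$ if $c_J$ is small. Then $R\le3/4$.

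**Step-independent policies.** Take $n=\lfloor K^{J/(2J-1)}\rfloor$, which satisfies $4Jn\le K$ for large $K$. If $M\le c_JK^{(J-1)/(2J-1)}$ with $c_J$ small, then

$$(4Jn+1)M\le K\qquad\text{and}\qquad B<n^{J-1}\le|Z|.$$

Fix $z$, and suppose that $p(z,\zeta)=1$ for all $\zeta$. For each $\zeta$ choose a $K$-step trajectory of positive probability. It makes $K-|y(\zeta)|\le4Jn$ assignments.

No node repeats before the last assignment. Otherwise the policy could, with positive probability, follow that loop of passes until step $K$ and fail. The trajectory therefore spends at most $M$ steps at each state before the final one. At least $M$ passes are left at the final state, and these contain a loop.

Since $B<|Z|$, the trajectories for two values $\zeta\ne\zeta'$ share an entry node. Follow the first up to that node, then the second to its final state, and then repeat the second trajectory's loop. The spliced path reaches $y(\zeta')$ within $4JnM\le K$ steps and stays there. It has positive probability, because the policy does not observe $k$. This contradicts $p(z,\zeta)=1$.

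So $p(z,\zeta)<1$ for some test state. From any state, either one of the next two time steps fails, or one of them is a loading success. After that success, with probability at least $n^{-3(J-1)}$, the next two arrival vectors sum to $\zeta$ and the third equals $z$. The process then reaches this test state unless it fails earlier.

Every block of five time steps thus contains a failure with probability at least $(1-p(z,\zeta))\,n^{-3(J-1)}>0$. Hence $R<1$. ∎

## 4 Approximately decomposable rewards

When the reward is close to the form (1), labels can be omitted at a small cost. The next statement adapts the recursion in [2, Lemma 3] to discounting, which removes the unichain assumption.

**Proposition 1.** *Let $r=r_0+\varepsilon$, where $r_0$ is decomposable, and put $\delta=\max\varepsilon-\min\varepsilon$. Some deterministic step-independent policy $\tilde\pi$ with one label satisfies $R(\tilde\pi,s)\ge R^*(s)-\delta$ for all $s$. For this class of policies, $\delta$ cannot be replaced by $c\delta$ with a constant $c<1/4$.*

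*Proof.* Let $V_\gamma$ be the optimal $\gamma$-discounted value for $r_0$. By induction on the number of idle servers, define

$$U(u)=\max\Big\{r_H(u)+\gamma P^{\rm sys}V_\gamma(u),\ \max_{(i,j)\text{ feasible}}\big[r_{ij}+U(u\oplus(i,j))\big]\Big\}.$$

At a decision state, unrolling this recursion gives the Bellman maximum over all schedules. The policy that takes a maximizing action, with the first term meaning a pass, is therefore $\gamma$-optimal for $r_0$.

There are finitely many such policies, so one of them, $\tilde\pi$, is optimal along a sequence $\gamma\uparrow1$. For a stationary policy on a finite state space, $(1-\gamma)$ times the discounted value converges to the average reward. Hence $\tilde\pi$ is average optimal for $r_0$. Adding $\varepsilon$ changes the average reward of each policy by an amount in $[\min\varepsilon,\max\varepsilon]$, which gives the bound.

A deterministic step-independent policy with one label keeps passing after its first pass, so it is passing-last. Theorem 2(b), with $r_0=0$ and $\delta=1$, proves the last claim. ∎

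Taking $\delta=0$ recovers Theorems 1 and 2 of [2] without any assumption on the chain structure.

## 5 Applications

A simple non-additive reward is a changeover charge paid once for each pair $(i,j)$ used in a batch. Examples are the cost of converting a group of hospital beds to another use, or of retooling a group of machines.

To see that such a charge is not decomposable, start from $v=(2,2)$ and consider

$$\begin{pmatrix}2&0\\0&2\end{pmatrix},\qquad\begin{pmatrix}0&2\\2&0\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

All three schedules reach the same post-decision state. Under (1), the third reward must be the average of the first two. Unit charges give $-2$, $-2$ and $-4$. Theorem 1 covers this reward, as well as any reward that couples the schedule with the pre-decision state.

The bounds are useful when the number of servers grows and the number of types stays fixed. They give no such saving in the switch model discussed in [2], where $J$ grows with $K$.

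## 6 Concluding remarks

Reward decomposability is not needed for optimal atomic control with constant policy dimension. A bounded label and the step index together reproduce every deterministic stationary joint policy. Without the step index, the number of labels must grow with $K$, and Theorem 2 gives its exact order.

Like the theorems of [2], these results concern what a policy class can represent. They do not show that a particular learning algorithm finds the optimal labeled policy. Our constants $C_J$ are large, and their best dependence on $J$ remains open.

## Appendix A Proof of Lemma 3

We first choose the order in which a route will approach its target. For a vector $\nu$ and a set $S$ of coordinates, write $\nu_S=\prod_{i\in S}\nu_i$.

**Lemma 4.** *Let $Y\subset\mathbb Z^J$ be finite, and let $\nu_1,\dots,\nu_J>0$ satisfy $|Y|\le\prod_i\nu_i$. Each point of $Y$ can be given an ordering of the coordinates so that the following holds. For every ordering $\omega$ and every initial segment $S$ of $\omega$, at most $\nu_S$ points have ordering $\omega$ and prescribed coordinates outside $S$.*

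*Proof.* Use induction on the dimension. Dimension one is immediate, and so are the cases where $S$ is empty or contains all coordinates. Put $P=\prod_i\nu_i$.

For every nonempty $Y'\subseteq Y$, some hyperplane $\{y_i=c\}$ contains at least one and at most $P/\nu_i$ points of $Y'$. Otherwise each coordinate $i$ would take fewer than $|Y'|\nu_i/P$ values on $Y'$. This would give $|Y'|<|Y'|^J/P^{J-1}\le|Y'|$.

Remove the points in such a hyperplane and put coordinate $i$ last in their orderings. Order their other coordinates by the induction hypothesis. Repeat with the remaining points. No hyperplane is used twice.

Now let $S$ be a proper initial segment of an ordering $\omega$. Points that have ordering $\omega$ and agree outside $S$ share the value of the last coordinate of $\omega$. They were therefore removed together, and the induction hypothesis bounds their number. ∎

*Proof of Lemma 3.* In this proof, implied constants depend on $J$ and $D$.

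**Step 1: localization.** Split the requests according to the cell of the grid $\Lambda\mathbb Z^J$ that contains the target. The routes of one part lie in a cube with $(5\Lambda)^J$ points, and each point lies in at most $5^J$ of these cubes. So it suffices to treat one part. A part has at most $\Lambda^J$ targets, so we may also assume that $\Lambda$ exceeds a large constant.

**Step 2: shapes and orderings.** The *shape* of a request is the vector $L$ of powers of two with

$$L_i\le x_i-y_i+1<2L_i.$$

We have $\Lambda\le\max_iL_i\le4\Lambda$, and there are $O(\log^J\Lambda)$ shapes.

A *batch* of shape $L$ is the set of targets of shape-$L$ requests that lie in one cell of the grid $\prod_iL_i\mathbb Z$. Routes of shape $L$ through a given point have their targets in at most $3^J$ batches.

The starting points belonging to a batch lie in a box with sides $3L_i$. Count them along lines in a direction where $L_i$ is largest. This shows that a batch has at most $C_0\prod_iL_i/\Lambda$ elements, where $C_0=3^JD$.

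Let $G=(\prod_iL_i)^{1/J}$, and put

$$\nu_i=C_0\,\Lambda^{-1/J}L_i\,(G/L_i)^{1/(2J)}.$$

Then $\prod_i\nu_i=C_0^J\prod_iL_i/\Lambda$, so Lemma 4 applies to each batch. It assigns an ordering to each pair $(y,L)$. Since $1\le L_i\le4\Lambda$,

$$\frac{\nu_i}{L_i}=O\big(\Lambda^{-1/(2J)}\big),\qquad \nu_i=O\big(\Lambda^{1-1/J}(G/\Lambda)^{1/(2J)}\big).\tag{3}$$

Moreover,

$$\sum_L(G/\Lambda)^{1/(2J)}=O(1),\tag{4}$$

because this sum is bounded by a product of $J$ geometric series.

**Step 3: random routes.** For each pair $(y,L)$, independently choose $\theta$ uniformly from $\prod_i\{0,\dots,L_i-1\}$. All requests with target $y$ and shape $L$ use this same $\theta$, and each satisfies $y+\theta\le x$.

The first half of a route lowers the coordinates from $x$ to $y+\theta$, one at a time. It uses an order that depends only on $L$ and starts with a coordinate where $L_i$ is largest. The second half lowers them from $y+\theta$ to $y$, in the reverse of the ordering assigned to $(y,L)$.

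**Step 4: expected counts.** Fix a point $v$ and a shape $L$.

*First half.* Suppose the coordinates in $S$ have already been lowered. Being at $v$ requires $y_l+\theta_l=v_l$ for all $l\in S$. For a given request this has probability at most $1/L_S$, and it is possible only if $v_l\le x_l<v_l+2L_l$ for all $l\in S$.

- A visit to $v$ on the next segment, in direction $i$, also requires $x_l=v_l$ outside $S\cup\{i\}$. Sparsity in direction $i$ allows $O(L_S)$ such requests. The expected number of visits is $O(1)$.
- A corner at $v$, reached after a nonempty set $S$ has been lowered, requires $x_l=v_l$ outside $S$. Sparsity in the direction lowered first allows $O(L_S/\Lambda)$ such requests. The expected number is $O(1/\Lambda)$.

*Second half.* Fix one of the at most $3^J$ relevant batches and one of the $J!$ orderings. The coordinates whose segments have not yet begun form an initial segment $S$ of this ordering. For a given target, being at $v$ prescribes $\theta_l$ for all $l\in S$, which has probability at most $1/L_S$.

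- A corner at $v$ with $S\neq\emptyset$ requires $y_l=v_l$ outside $S$. By Lemma 4 and (3), the expected number of such targets is at most $\nu_S/L_S=O(\Lambda^{-1/(2J)})$.
- A visit to $v$ on a segment in direction $i$ requires $y_l=v_l$ outside $S\cup\{i\}$, which is also an initial segment. The expected number of such targets is at most $\nu_i\nu_S/L_S=O(\nu_i)$.

Under the hypothesis of (iii), each line contains at most one target, because all targets lie in one cell of side $\Lambda$. The last expectation is then at most $L_S/L_S=1$.

**Step 5: a simultaneous choice.** Let $X_v$ count the pairs $(y,L)$ for which some route has one of its $2J-1$ inner corners at $v$. Let $Y_v$ count the pairs for which some route visits $v$. Each is a sum of independent indicators, one for each pair $(y,L)$.

Sum the bounds of Step 4 over shapes, using (3) and (4). For large $\Lambda$,

$$\mathbb EX_v=O\big(\Lambda^{-1/(2J)}\log^J\Lambda\big)\le\Lambda^{-1/(3J)},\qquad \mathbb EY_v\le\mu.$$

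Here $\mu$ is a constant multiple of $\Lambda^{1-1/J}$ in general, and of $\log^J\Lambda$ under the hypothesis of (iii). In either case we may take $\mu\ge(J+1)\log_2\Lambda$.

A sum $X$ of independent indicators satisfies

$$\Pr(X\ge t)\le\frac{(\mathbb EX)^t}{t!}\le\Big(\frac{e\,\mathbb EX}{t}\Big)^t$$

for every integer $t\ge1$. Therefore

$$\Pr\big(X_v\ge3J(J+1)\big)\le\Lambda^{-(J+1)},\qquad \Pr\big(Y_v\ge\lceil2e\mu\rceil\big)\le\Lambda^{-(J+1)}.$$

Only $(5\Lambda)^J$ points matter. For large $\Lambda$, some choice of the vectors $\theta$ avoids all these events, which gives (ii) and (iii). Finally, at most $D$ routes start at $v$, and all routes that end at $v$ have the same target. Together with the bound on $X_v$, this gives (i). ∎

## References

1. J. G. Dai and J. M. Harrison. *Processing Networks: Fluid Models and Stability*. Cambridge University Press, 2020.
2. J. Dai, M. Wu and Z. Zhang. Optimal batched scheduling of stochastic processing networks using atomic action decomposition. arXiv:2510.06033, 2025.
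3. J. Feng, M. Gluzman and J. G. Dai. Scalable deep reinforcement learning for ride-hailing. *IEEE Control Systems Letters*, 2021.
4. J. Sun, J. Dai and P. Shi. Inpatient overflow management with proximal policy optimization. Preprint, 2024.
5. D. Bertsekas. Multiagent rollout algorithms and reinforcement learning. Preprint, 2019.
6. J. Ye, C. Li, J. Wang and C. Zhang. Towards global optimality in cooperative MARL with the transformation and distillation framework. Preprint, 2022.
7. S. J. Majeed and M. Hutter. Exact reduction of huge action spaces in general reinforcement learning. arXiv:2012.10200, 2020.
8. Y. Chen, R. Yang, Q. Chen and D. Huo. Bellman–Taylor score decoding for Markov decision processes with state-dependent feasible action sets. arXiv:2606.10979, 2026.
9. S. Burckel, E. Gioan and E. Thomé. Computation with no memory, and rearrangeable multicast networks. arXiv:1310.5380, 2013.
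10. M. Gadouleau and S. Riis. Memoryless computation: new results, constructions, and extensions. arXiv:1111.6026, 2011.
11. V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
12. L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. *Proceedings of STOC*, 1981.
13. L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society* 55, 1949.
14. N. Alon, I. Newman, A. Shen, G. Tardos and N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European Journal of Combinatorics* 28:134–144, 2007.
15. M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
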